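# Strong asymptotic convergence of evolution equations governed by analytic energies with slow tame perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $\alpha\ddot u+\dot u+E'(u,\pi(t))=h(t)$ in a Hilbert space. Here $E$ is a nonconvex analytic energy with Fredholm Hessian, the parameter $\pi(t)\in\mathbb R^m$ tends to $0$, and $h$ is a small remainder, for instance $O(t^{-1-\delta})$. Suppose $\pi$ is definable in an o-minimal structure containing the restricted analytic functions. We prove that bounded solutions satisfying a Palais–Smale condition have finite length and converge strongly, however slowly $\pi$ decays (under standard bounds on the derivatives of $E$). This extends the Łojasiewicz–Simon theorem to non-integrable perturbations, including Tikhonov regularization. For Tikhonov dynamics with a generic anchor, monotonicity of the parameter is enough for convergence. We also treat regular underdetermined equations, where the Hessian need not be Fredholm. A polynomial example shows that monotonicity does not suffice for every anchor.

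*Keywords:* Łojasiewicz–Simon theorem; Tikhonov regularization; asymptotically autonomous equations

## 1. Introduction

This paper concerns the long-time limit of the solutions of

$$\alpha\ddot u(t)+\dot u(t)+E'\big(u(t),\pi(t)\big)=h(t). \tag{E}$$

Here $V\subset\mathcal H$ are real Hilbert spaces with dense and continuous inclusion, so that $\mathcal H\subset V'$. The norms of $V$, $\mathcal H$, $V'$ are $\|\cdot\|$, $|\cdot|$, $\|\cdot\|_*$. The energy $E:V\times\mathbb R^m\to\mathbb R$ is of class $C^2$, primes denote derivatives in $u$, and $\pi(t)\to0$. Parabolic, damped hyperbolic and elliptic equations correspond to $\alpha=0$, $\alpha>0$ and $\alpha<0$. The motivating case is steepest descent with Tikhonov regularization towards an anchor $a\in\mathcal H$:

$$\dot u(t)+f'\big(u(t)\big)+\varepsilon(t)\big(u(t)-a\big)=0. \tag{T}$$

If $f$ is convex and has minimizers, $\varepsilon(t)\to0^+$ and $\int^\infty\varepsilon=\infty$, the solutions of (T) converge strongly to the minimizer nearest to $a$. This is due to Reich [18] for non-increasing $\varepsilon$, and to Cominetti, Peypouquet and Sorin [8] in general. The latter paper also covers maximal monotone operators when $\varepsilon$ has bounded variation. Other time-dependent convex energies are studied in [1–3]. All these results depend on the monotonicity of the operator.

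Without convexity, convergence for the autonomous equation comes from analyticity, by the theorems of Łojasiewicz [17] and Simon [19]; see also [6,13,15]. Huang and Takáč [14] and Chill and Jendoubi [7] allow a perturbation $h$ such that

$$\int_t^\infty|h(\tau)|^2\,d\tau=O(t^{-1-\delta})\qquad\text{for some }\delta>0. \tag{1}$$

Such a perturbation is integrable. Thus (1) excludes the forcing $h_0/t$, and it excludes the regime $\int^\infty\varepsilon=\infty$ in which regularization selects an equilibrium. In that regime the perturbation cannot be treated as an error, since it transports the solution along the set of equilibria. This drift is described in [4] in finite dimension, for a small constant $\varepsilon$ and under a Morse–Bott hypothesis. The recent directional convergence theorem of [10] concerns autonomous flows in finite dimension.

Our main result, Theorem 6, replaces fast decay by a non-oscillation hypothesis. For analytic Fredholm energies with suitably bounded derivatives, a bounded solution of (E) satisfying a Palais–Smale condition has finite length whenever $\pi$ is definable in the sense of Section 2 and $h$ is small, for instance as in (1). The components of $\pi$ may be $t^{-p}$ with any $p>0$, or $1/\log t$, or $1/\log\log t$. No nondegeneracy of the set of equilibria is required.

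Section 2 establishes an estimate for scalar functions, and Section 3 derives Theorem 6 from it. Section 4 returns to (T). Theorem 9 gives convergence for generic anchors when definability is replaced by a variation condition that includes monotonicity. Theorem 10 treats regular underdetermined equations with a definable parameter, where the equilibria may form an infinite-dimensional manifold and compactness comes from the regularization. Section 5 shows that definability and genericity cannot both be dropped.

Functions of time are considered on a half-line $[t_0,\infty)$, where $t_0$ may be increased when needed. "Integrable" and "finite length" refer to that half-line.

## 2. A length estimate for definable functions

Fix an o-minimal structure on the real field containing the restrictions to compact boxes of real analytic functions. *Definable* refers to this structure. One may take $\mathbb R_{\mathrm{an},\exp}$, which contains the exponential, the logarithm and all real powers.

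We use three standard facts [11]. A definable family of nonempty sets has a definable selection. The domain of a definable map splits into finitely many $C^2$ cells on which the map is $C^2$. The number of connected components of the sets in a definable family is bounded.

In particular, a definable function of $t$ is eventually $C^2$ and monotone. If it is bounded, its derivative is integrable; if it is integrable, it tends to $0$.

Call a measurable function $w\ge0$ *negligible* if $w^2/\kappa$ is integrable for some positive, definable, integrable $\kappa$. Then $w$ and $w^2$ are integrable. Sums of negligible functions are negligible. Nonnegative definable integrable functions are negligible, and so is $|h|$ under (1).

In this section $O\subset\mathbb R^n$ is a bounded definable open set, not necessarily connected, and $F:(t_0,\infty)\times O\to\mathbb R$ is bounded, definable and $C^1$. We write $F_t$ for its time derivative and $\nabla F$ for its gradient in $x\in O$.

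The first lemma says that $F_t$ is nearly constant on the part of a level set where $\nabla F$ is small. The selection argument follows an idea used in [9] for moving sets.

**Lemma 1.** *There is a definable integrable $v\ge0$ such that, for large $t$, the equality $F(t,x)=F(t,y)$ implies*

$$|F_t(t,x)-F_t(t,y)|\le v(t)\big(|\nabla F(t,x)|+|\nabla F(t,y)|\big). \tag{2}$$

**Proof.** Let $v(t)\in[0,\infty]$ be the least admissible constant at time $t$, with $v(t)=\infty$ if there is none. Either $v$ vanishes eventually and we are done, or it is eventually positive. In the second case put $v_1=\min\{v/2,1\}$. Select definable curves $x(t),y(t)$ with $F(t,x(t))=F(t,y(t))$ that violate (2) with the constant $v_1(t)$.

Differentiating this equality shows that the same curves satisfy (2) with the constant $|\dot x|+|\dot y|$. Hence $v_1\le|\dot x|+|\dot y|$, which is integrable because $O$ is bounded. Therefore $v_1\to0$, and $v=2v_1$ for large $t$. □

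The next lemma bounds the integral of a definable one-form along a graph which need not be definable.

**Lemma 2.** *Let $\nu,y:(t_0,\infty)\times(0,1)\to\mathbb R^n$ be bounded definable $C^2$ maps of $(t,\theta)$. There is a constant $M$ such that*

$$\left|\int_{\{\delta<\theta(t)<1-\delta\}}\big\langle\nu,\;y_t+\dot\theta(t)\,y_\theta\big\rangle\big(t,\theta(t)\big)\,dt\right|\le M$$

*for all $\delta\in(0,\frac12)$, all $t_2>t_1>t_0$, and every absolutely continuous $\theta:[t_1,t_2]\to\mathbb R$.*

**Proof.** Put $A=\langle\nu,y_t\rangle$ and $B=\langle\nu,y_\theta\rangle$. On horizontal and vertical lines, the components of $y$ have a uniformly bounded number of intervals of monotonicity. So, for some $M_0$,

$$\sup_\theta\int|A(t,\theta)|\,dt\le M_0,\qquad\sup_t\int|B(t,\theta)|\,d\theta\le M_0.$$

Moreover, $B_t-A_\theta$ is the sum of the Jacobians of the bounded planar maps $(\nu_i,y_i)$. On the set where such a Jacobian is nonzero, the fibers of the map are discrete, and hence have uniformly bounded cardinality. The area formula gives $\iint|A_\theta-B_t|\le M_0$, after increasing $M_0$.

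Let $\Psi(t,\theta)=\int_{1/2}^\theta B(t,r)\,dr$, and let $\bar\theta(t)$ be the projection of $\theta(t)$ onto $[\delta,1-\delta]$. Almost everywhere,

$$A(t,\bar\theta)+B(t,\bar\theta)\dot{\bar\theta}=\frac{d}{dt}\Psi(t,\bar\theta)+A(t,\tfrac12)+\int_{1/2}^{\bar\theta}(A_\theta-B_t)(t,r)\,dr.$$

The integral of the right side over $[t_1,t_2]$ has modulus at most $4M_0$. On the set where $\bar\theta\in\{\delta,1-\delta\}$ we have $\dot{\bar\theta}=0$ a.e., so this set contributes at most $2M_0$ to the integral of the left side. Take $M=6M_0$. □

In the following estimate the point $x$ may depend on $t$ in an arbitrary way, and need not solve any equation. This freedom allows the passage to infinite dimension.

**Proposition 3.** *Let $e(t)$ be bounded and locally absolutely continuous, $s(t)\ge0$ measurable, $w$ negligible, and $c>0$. Suppose that for almost every $t$ there is $x\in O$ with*

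$$|F(t,x)-e(t)|\le s(t)^2,\qquad|\nabla F(t,x)|\le s(t),\qquad\dot e(t)\le F_t(t,x)-c\,s(t)^2+w(t)^2.$$

*Then $s$ is integrable.*

**Proof.** Replace $F(t,x)$ by $F(t,x)+b|b|$, where the new variable $b$ ranges over a large bounded interval. Replacing also $s$ by $3s$ and $c$ by $c/9$, we may assume $F(t,x)=e(t)$. Let $v$ be given by Lemma 1. Choose a positive definable integrable $\kappa\ge v$ such that $w^2/\kappa$ is integrable.

Let $\Omega=\{(t,r):r\in F(t,O)\}$. As in [15], select on each level set a point where the gradient is almost minimal. That is, take a definable $y:\Omega\to O$ with

$$F\big(t,y(t,r)\big)=r,\qquad\big|\nabla F\big(t,y(t,r)\big)\big|\le\kappa(t)+\inf_{F(t,x)=r}|\nabla F(t,x)|.$$

Define on $\Omega$

$$p=F_t(t,y),\qquad\rho=\frac1{|\nabla F(t,y)|+\kappa},\qquad\nu=\rho\,\nabla F(t,y).$$

At $(t,e(t))$ we have $|\nabla F(t,y)|\le s+\kappa$, so $(s+2\kappa)^{-1}\le\rho\le\kappa^{-1}$. By (2),

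$$\dot e-p\le\kappa(2s+\kappa)-cs^2+w^2\le-\frac c2s^2+\Big(1+\frac2c\Big)\kappa^2+w^2.$$

Multiplying by $\rho$ and using $s^2/(s+2\kappa)\ge s-2\kappa$ gives

$$\frac c2\,s\le-\rho\,(\dot e-p)+k,\qquad k=\Big(c+1+\frac2c\Big)\kappa+\frac{w^2}\kappa, \tag{3}$$

where $k$ is integrable.

After increasing $t_0$, we may split $\Omega$ into finitely many cells on which $y$ and $\nu$ are $C^2$. Each is a graph $r=r_0(t)$ or a band $r_-(t)<r<r_+(t)$ over $(t_0,\infty)$, with $r_0,r_\pm$ definable and $C^2$. Differentiating $F(t,y)=r$ on a cell gives

$$\rho\,(dr-p\,dt)=\langle\nu,dy\rangle,\qquad|\nu|\le1. \tag{4}$$

It suffices to bound the integral of $s$ over the times when $(t,e(t))$ belongs to a given cell.

For a graph, $\dot e=\dot r_0$ a.e. on $\{e=r_0\}$. On this set (4) gives $|\rho(\dot e-p)|\le|\frac d{dt}y(t,r_0(t))|$, which is integrable, and (3) applies.

For a band, use the coordinate $\theta=(r-r_-)/(r_+-r_-)$, and let $\theta(t)$ correspond to $r=e(t)$. By (3), (4) and Lemma 2,

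$$\frac c2\int_{[t_1,t_2]\cap\{\delta<\theta(t)<1-\delta\}}s\,dt\le M+\int_{t_0}^\infty k\,dt.$$

Letting $\delta\to0$ and $t_2\to\infty$ finishes the proof. □

## 3. Slow perturbations of analytic energies

Let $\bar u$ be a critical point of $E(\cdot,0)$ such that $L=E''(\bar u,0):V\to V'$ is Fredholm. Let $N=\ker L$, and let $W$ be a closed complement of $N$. Since $L$ is symmetric, it induces an isomorphism $W\to W'$. The implicit function theorem gives a $C^1$ map $\chi$, defined near $0$ in $N\times\mathbb R^m$, with $\chi(0,0)=\bar u$ and

$$\chi(\xi,\pi)\in\bar u+\xi+W,\qquad E'\big(\chi(\xi,\pi),\pi\big)\big|_W=0. \tag{5}$$

Put $\Gamma(\xi,\pi)=E(\chi(\xi,\pi),\pi)$. We call $\bar u$ an *analytic critical point* if $L$ is Fredholm and, for some $W$, both $\chi$ and $\Gamma$ are analytic near $0$. The second requirement is automatic when $E$ is analytic near $(\bar u,0)$. The next lemma is the usual Lyapunov–Schmidt estimate [6,19], with a parameter.

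**Lemma 4.** *For $(u,\pi)$ near $(\bar u,0)$, let $\xi$ be the $N$-component of $u-\bar u$, and let $\sigma=\|E'(u,\pi)\|_*$. With $\chi$ and $\Gamma$ evaluated at $(\xi,\pi)$,*

$$\|u-\chi\|+|\nabla_\xi\Gamma|+|E_\pi(u,\pi)-\Gamma_\pi|\le C\sigma,\qquad|E(u,\pi)-\Gamma|\le C\sigma^2.$$

**Proof.** The vector $u-\chi$ belongs to $W$, and $E''$ is close to $L$ on the segment joining $\chi$ to $u$. Hence (5) gives $\|u-\chi\|\le C\sigma$. Also by (5), $d_\xi\Gamma=E'(\chi,\pi)|_N$ and $\Gamma_\pi=E_\pi(\chi,\pi)$. Since $E'$ and $E_\pi$ are locally Lipschitz, the first estimate follows. We also get $\|E'\|_*\le C\sigma$ on the segment, which gives the second. □

For a curve $z(t)\in V$ we use the following Palais–Smale condition.

> **(PS)** If $t_k\to\infty$ and $E'(z(t_k),\pi(t_k))\to0$ in $V'$, then a subsequence of $z(t_k)$ converges in $V$ to an analytic critical point.

Let $Z$ be the set of all limits obtained in this way. It is compact by a diagonal argument. Moreover, for each open $U\supset Z$ there is $\eta>0$ such that

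$$\|E'(z(t),\pi(t))\|_*\le\eta\quad\Longrightarrow\quad z(t)\in U\qquad\text{for large }t. \tag{6}$$

**Proposition 5.** *Let $\pi(t)\to0$ be definable and let $z$ satisfy (PS). Let $e$ be locally absolutely continuous and bounded below, $s\ge0$ measurable, and $w$ negligible. Suppose that for some $c,C>0$ and almost every $t$, with $E$ and its derivatives evaluated at $(z(t),\pi(t))$,*

(a) $\|E'\|_*\le Cs$, $\ |e-E|\le Cs^2$ *and* $\ |E_\pi|\le C(1+s^2)$;

(b) $\dot e\le E_\pi\cdot\dot\pi-cs^2+w^2$.

*Then $s$ is integrable.*

**Proof.** The function $|\dot\pi|$ is definable and integrable, so it is negligible and tends to $0$. For large $t$, (a) and (b) give $\dot e\le C|\dot\pi|+w^2$. Thus $e$ is bounded.

Cover $Z$ by finitely many open sets $U_1,\dots,U_l$ on which Lemma 4 holds for small $\pi$. Take them so small that $\xi$ ranges in a ball $O_i$, with the reduced function $\Gamma_i$ analytic near $\overline{O_i}\times\{0\}$. After adding dummy variables and translating, we may regard the $O_i$ as disjoint open subsets of one space $\mathbb R^n$. Add one more disjoint ball $O_0$, and define

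$$F(t,\xi)=\Gamma_i\big(\xi,\pi(t)\big)\ \text{ on }O_i\quad(i\ge1),\qquad F=0\ \text{ on }O_0.$$

For large $t$, this function is bounded, definable and $C^1$.

By (6) and (a), there is $\eta>0$ such that, for almost every large $t$ with $s(t)\le\eta$, the point $z(t)$ lies in some $U_i$. At such a time Lemma 4 provides $x\in O_i$ with

$$|F(t,x)-e|\le C_1s^2,\qquad|\nabla F(t,x)|\le C_1s,\qquad\dot e\le F_t(t,x)-\frac c2s^2+w^2+C_1|\dot\pi|^2. \tag{7}$$

For the last inequality we used $|E_\pi\cdot\dot\pi-F_t|\le C'|\dot\pi|s$ and Young's inequality.

If $s(t)>\eta$, take any $x\in O_0$. Then $|e|\le\eta^{-2}(\sup|e|)s^2$, and for large $t$,

$$|E_\pi\cdot\dot\pi|\le C(1+\eta^{-2})|\dot\pi|s^2\le\frac c2s^2.$$

So (7) holds in this case too, after increasing $C_1$. Proposition 3 now applies to a constant multiple of $s$. □

We next specify what a solution of (E) means, for $h\in L^2_{\rm loc}(\mathcal H)$. The equation is required to hold almost everywhere.

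- If $\alpha=0$, we require that $u\in W^{1,2}_{\rm loc}(\mathcal H)$ take values in $V$, and that $E(u,\pi)$ be locally absolutely continuous with derivative $\langle E',\dot u\rangle+E_\pi\cdot\dot\pi$.
- If $\alpha\ne0$, we require $u\in W^{1,2}_{\rm loc}(V)\cap W^{2,2}_{\rm loc}(\mathcal H)$, which implies this chain rule.

Let $R:V'\to V$ be the Riesz isomorphism and $(\cdot,\cdot)_*$ the inner product of $V'$.

**Theorem 6.** *Suppose $E$ and its derivatives up to order two are bounded on bounded sets, $\pi(t)\to0$ is definable, and $|h|$ is negligible. Let $u$ be a solution of (E) which is bounded in $V$ and satisfies (PS). If $\alpha\ne0$, assume also that $\dot u$ is bounded in $\mathcal H$ and*

$$\big|E''(u(t),\pi(t))[v,Rv]\big|\le C|v|^2\qquad\text{for all }v\in V\text{ and all }t. \tag{8}$$

*Then $|\dot u|$ is integrable, and $u(t)$ converges strongly in $\mathcal H$ to a critical point of $E(\cdot,0)$.*

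**Proof.** Put $G=E'(u,\pi)$ and $s^2=|\dot u|^2+\|G\|_*^2$. As in [13], we use the modified energy

$$e=E(u,\pi)+\frac\alpha2|\dot u|^2+\mu\alpha\,(G,\dot u)_*$$

with a small $\mu>0$. It is bounded, and (a) holds with $z=u$. The equation gives

$$\dot e=E_\pi\cdot\dot\pi-|\dot u|^2+\langle h,\dot u\rangle+\mu\,(G,h-\dot u-G)_*+\mu\alpha\,(\dot G,\dot u)_*.$$

When $\alpha=0$, the last term is omitted and the preceding one is zero. In all cases,

$$(G,h-\dot u-G)_*\le-\tfrac12\|G\|_*^2+C\big(|h|^2+|\dot u|^2\big).$$

When $\alpha\ne0$, (8) and the bound on the mixed derivative of $E$ give $|(\dot G,\dot u)_*|\le C(|\dot u|^2+|\dot\pi|^2)$. For small $\mu$ we obtain $c>0$ such that

$$\dot e\le E_\pi\cdot\dot\pi-cs^2+C\big(|h|+|\dot\pi|\big)^2.$$

By Proposition 5, $s$ is integrable. Hence $u$ converges in $\mathcal H$. There are times $t_k\to\infty$ with $s(t_k)\to0$, so (PS) shows that the limit is a critical point. □

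**Corollary 7.** *Let $D\subset\mathbb R^d$ be a smooth bounded domain, $\varphi:\mathbb R\times\mathbb R^m\to\mathbb R$ analytic, and $h_1,\dots,h_m\in L^\infty(D)$. Let $\pi(t)\to0$ be definable and $\|h(t)\|_{L^2}$ negligible. Suppose that $u$ solves*

$$\alpha u_{tt}+u_t-\Delta u+\varphi\big(u,\pi(t)\big)=\sum_j\pi_j(t)h_j+h(t),\qquad u|_{\partial D}=0,$$

*in the above sense, with $V=H^1_0(D)$ and $\mathcal H=L^2(D)$. Assume that $u$ is bounded in $H^1_0\cap L^\infty$, and that $u_t$ is bounded in $L^2$ if $\alpha\ne0$. Then $u$ has finite length in $L^2$ and converges in $L^2$ to a solution of $-\Delta u+\varphi(u,0)=0$.*

**Proof.** Let $|u|\le M$ pointwise. Choose a smooth compactly supported $\Phi$ which equals $\int_0^r\varphi(\tau,\pi)\,d\tau$ for $|r|\le M+1$ and $|\pi|\le1$. For large $t$ the equation is (E) with

$$E(u,\pi)=\int_D\Big(\tfrac12|\nabla u|^2+\Phi(u,\pi)-u\sum_j\pi_jh_j\Big).$$

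This energy is $C^2$, since $H^1_0\subset L^q$ for some $q>2$, and it has the required bounds. Taking $R=(-\Delta)^{-1}$ gives (8). The compact inclusion $L^2\subset H^{-1}$ provides the convergent subsequences in (PS), and shows that the Hessian is Fredholm.

Any limit $\bar u$ satisfies $|\bar u|\le M$. By elliptic regularity, $\bar u$ and the elements of $N$ belong to $X=W^{2,p}\cap H^1_0$ for a fixed $p>\max\{d,2\}$. Take for $W$ the $L^2$-orthogonal complement of $N$ in $H^1_0$. Since $X\subset L^\infty$, both $E$ and the $L^p$-valued map $E'$ are analytic near $(\bar u,0)$ in $X\times\mathbb R^m$. Also, $L$ maps $X\cap W$ isomorphically onto the subspace of $L^p$ orthogonal to $N$. The analytic implicit function theorem therefore solves (5) in $X$, and this solution is $\chi$ by uniqueness. So $\bar u$ is an analytic critical point, and Theorem 6 applies. □

**Remark.** With $\pi=0$ and $h$ as in (1), one is in the setting of [7,14]. Corollary 7 admits every forcing of the form

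$$\sum_{j=1}^mt^{-p_j}(\log t)^{q_j}h_j+O(t^{-1-\delta})$$

whose terms tend to zero, with the remainder measured in $L^2$. It also admits the Tikhonov term $\varepsilon(t)u$ for every definable $\varepsilon(t)\to0$.

## 4. Tikhonov dynamics in nonconvex minimization

### 4.1. Parameter functions that need not be definable

In this subsection $V$ is separable, and $f\in C^2(V)$ is bounded on bounded sets. Solutions of (T) are understood as above, with the chain rule required for $f(u(t))$. Condition (PS) refers to the energy $f$, without parameter. We assume:

> **(V)** The function $\varepsilon$ is positive, bounded away from $0$ on bounded intervals, and tends to $0$. For every $\delta>0$, $\varepsilon^\delta$ has bounded variation.

Every positive non-increasing function tending to $0$ satisfies (V).

**Lemma 8.** *Assume (V), and let $u$ be a solution of (T) which is bounded in $V$ and satisfies (PS). Then $\min\{|\dot u|,|\dot u|^2/\varepsilon\}$ is integrable.*

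**Proof.** Put $e=f(u)$, $p=f'(u)$, $q=u-a$ and $g=\frac12|q|^2$. As measures,

$$d(e+\varepsilon g)=-|\dot u|^2dt+g\,d\varepsilon.$$

Hence $e(t)$ converges. Subtracting a constant from $f$, assume that its limit is $0$. Then $f=0$ on $Z$.

At a point of $Z$, the Łojasiewicz inequality [17] gives $|\Gamma|^\vartheta\le C|\nabla\Gamma|$ near $0$, for some $\vartheta\in[\frac12,1)$. Combining it with Lemma 4, the compactness of $Z$ and (6), we find $\vartheta\in[\frac12,1)$ and $C_0$ such that

$$|e|\le1,\qquad|e|^\vartheta\le C_0|p|\qquad\text{for almost every large }t.$$

Fix $Q\ge\max\{1,\sup|q|\}$, and define

$$\rho(t,r)=\min\Big\{3QC_0|r|^{-\vartheta},\frac1{\varepsilon(t)}\Big\},\qquad\Lambda(t)=g(t)+\int_0^{e(t)}\rho(t,r)\,dr.$$

The function $\Lambda$ is bounded. Integrating the measures of the superlevel sets of $|r|^{-\vartheta}$ gives

$$\int_{\mathbb R}|\rho(t,r)-\rho(t',r)|\,dr=C\,|\varepsilon(t)^\delta-\varepsilon(t')^\delta|,\qquad\delta=\frac1\vartheta-1.$$

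Freeze the first argument of $\rho$ on each interval of a partition of $[t_1,t_2]$, and let the mesh tend to $0$. Since $\varepsilon$ is continuous a.e., dominated convergence yields

$$\Lambda(t_2)-\Lambda(t_1)\le\int_{t_1}^{t_2}\langle\rho p+q,\dot u\rangle\,dt+C\operatorname{Var}(\varepsilon^\delta),$$

where $\rho=\rho(t,e(t))$.

If $\rho=1/\varepsilon$, the integrand equals $-|\dot u|^2/\varepsilon$. Otherwise $\rho\varepsilon<1$ and $\rho|p|\ge3Q$, so $\rho|\dot u|\ge2Q$. Since $\rho p+q=-\rho\dot u+(1-\rho\varepsilon)q$, the integrand is then at most $-\rho|\dot u|^2+Q|\dot u|\le-|\dot u|$. The lemma follows. □

We shall use the existence of Thom stratifications [16] in the following form. If $\Gamma$ is analytic near $0\in\mathbb R^n$, its critical set in a small ball is a finite union of $C^2$ submanifolds $M$ such that, for arbitrary real $c_k$,

$$\xi_k\to\xi\in M,\quad c_k\nabla\Gamma(\xi_k)\to\zeta\quad\Longrightarrow\quad\zeta\perp T_\xi M. \tag{9}$$

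Cover the analytic critical points of $f$ by countably many open sets on which Lemma 4 and (9) apply. Let $(M_j)$ be the resulting countable family of manifolds $\chi(M)$. They are finite-dimensional, consist of critical points of $f$, and do not depend on $a$ or $\varepsilon$.

**Theorem 9.** *There is a meagre set $\mathcal N\subset\mathcal H$, depending only on $f$, such that the following holds under the assumptions of Lemma 8.*

(i) *If $\varepsilon$ is integrable, then $u$ has finite length in $\mathcal H$.*

(ii) *If $\varepsilon$ is not integrable, then the trajectory is relatively compact in $\mathcal H$, and each cluster point is a critical point of $|\cdot-a|^2$ on some $M_j$. If moreover $a\notin\mathcal N$, then $u(t)$ converges strongly in $\mathcal H$.*

**Proof.** Part (i) follows from $|\dot u|\le\varepsilon+\min\{|\dot u|,|\dot u|^2/\varepsilon\}$.

For (ii), let $T_\eta$, with $0<\eta\le1$, be the set of times at which (T) holds and $|\dot u|\le\eta\varepsilon$. By Lemma 8, both $|\dot u|$ and $\varepsilon$ are integrable on its complement. Thus $T_\eta$ is unbounded, and the length travelled from time $t$ until the next entry into $T_\eta$ tends to $0$ as $t\to\infty$.

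Consequently, any sequence $t_k\to\infty$ has a subsequence for which there are $t_k'\ge t_k$ in $T_{1/k}$ with $|u(t_k')-u(t_k)|\to0$. Put $u_k=u(t_k')$ and $\varepsilon_k=\varepsilon(t_k')$. By (T) and (PS), after a further extraction,

$$u_k\to\hat u\ \text{ in }V,\qquad f'(u_k)/\varepsilon_k\to a-\hat u\ \text{ in }\mathcal H.$$

This proves relative compactness.

Work in one of the chosen open sets containing $\hat u$. By Lemma 4, $u_k=\chi(\xi_k)+w_k$ with $w_k\in W$ and $\|w_k\|=O(\varepsilon_k)$. Also $\xi_k\to\hat\xi$, where $\hat u=\chi(\hat\xi)$ and $\nabla\Gamma(\hat\xi)=0$. Differentiating (5) gives $f''(\chi(\xi_k))[w_k,\chi'(\xi_k)b]=0$ for every $b\in N$. Hence

$$f'(u_k)[\chi'(\xi_k)b]=d\Gamma(\xi_k)b+o(\varepsilon_k).$$

Dividing by $\varepsilon_k$, we obtain $d\Gamma(\xi_k)b/\varepsilon_k\to\langle a-\hat u,\chi'(\hat\xi)b\rangle$. By (9), $a-\hat u$ is orthogonal to the tangent space of a manifold $M_j$ through $\hat u$.

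Let $\mathcal N$ be the set of anchors for which $\frac12|\cdot-a|^2$ has a degenerate critical point on some $M_j$. Near any point of $M_j$ there are coordinates $y_i=\langle b_i,\cdot\rangle$, where the $b_i$ form a basis of the tangent space. Cover the $M_j$ by countably many compact sets, each inside such a chart. For one of these compact sets, the anchors producing a degenerate critical point in it form a closed set.

Replacing $a$ by $a+\sum c_ib_i$ subtracts $\sum c_iy_i$ from the function, up to a constant. By Sard's theorem, its critical points in the chart are then nondegenerate for almost every $(c_i)$. So the closed set has empty interior, and $\mathcal N$ is meagre.

For $a\notin\mathcal N$ the cluster set of $u$ is countable. It is also nonempty and connected, and hence is a single point. □

### 4.2. Underdetermined equations

The convex theorem of [8] needs neither compactness nor a finite-dimensional solution set. We now prove a nonlinear result of this kind. Let $V=\mathcal H$, let $\mathcal G$ be another Hilbert space, and let $f=\frac12|K|^2$ with $K:\mathcal H\to\mathcal G$. At a zero of $K$ the Hessian of $f$ has the same kernel as $K'$, which may have infinite dimension. Theorem 6 is then unavailable. We apply Proposition 5 instead to the perturbed Lagrangian familiar from penalty methods [12].

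**Theorem 10.** *Let $K$ be analytic, and assume that $u_k\rightharpoonup u$ implies $K'(u_k)\to K'(u)$ in operator norm. Let $\varepsilon>0$ be definable, with $\varepsilon(t)\to0$ and $\int^\infty\varepsilon=\infty$. Let $u$ be a bounded solution of (T) such that $K'$ is onto at each of its weak cluster points. Then $u$ has finite length and converges strongly to a point $u_\infty$ satisfying*

$$K(u_\infty)=0,\qquad u_\infty-a\perp\ker K'(u_\infty).$$

**Proof.** There is $\gamma>0$ such that

$$|K'(u(t))^*\lambda|\ge\gamma|\lambda|\qquad\text{for large }t\text{ and all }\lambda\in\mathcal G. \tag{10}$$

Otherwise a weakly convergent sequence $u(t_k)$ would contradict surjectivity at its limit.

Use $\tau=\int_{t_0}^t\varepsilon$ as time, and put $\pi(\tau)=\varepsilon(t)$. Primitives of continuous definable functions are definable in a larger o-minimal structure [20]. We may therefore assume that $\pi$ is definable. For $z=(u,\lambda)\in\mathcal H\times\mathcal G$, define

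$$E(z,\pi)=\tfrac12|u-a|^2+\langle\lambda,K(u)\rangle-\tfrac\pi2|\lambda|^2.$$

Consider the curve $z=(u,K(u)/\pi)$, and put $e=E(z,\pi)$ and $s=|du/d\tau|$. Equation (T) gives

$$E'(z,\pi)=\Big(-\frac{du}{d\tau},0\Big),\qquad e\ge0,\qquad\frac{de}{d\tau}=E_\pi\frac{d\pi}{d\tau}-s^2.$$

By (10), $|\lambda|\le C(1+s)$. Since $E_\pi=-\frac12|\lambda|^2$, conditions (a) and (b) hold with $w=0$.

To check (PS), take $\tau_k\to\infty$ with $s(\tau_k)\to0$. The points $(u_k,\lambda_k)=z(\tau_k)$ are bounded, so we may assume that they converge weakly to $(\bar u,\bar\lambda)$. Put $B=K'(\bar u)$. The hypothesis on $K'$ implies that $K'\to B$ uniformly on the segments $[\bar u,u_k]$. Since $K(u_k)=\pi(\tau_k)\lambda_k\to0$, we have the strong limits

$$u_k-a+B^*\lambda_k\to0,\qquad K(\bar u)+B(u_k-\bar u)\to0.$$

Taking weak limits gives

$$\bar u-a+B^*\bar\lambda=0,\qquad K(\bar u)=0. \tag{11}$$

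Therefore $J(u_k-\bar u,\lambda_k-\bar\lambda)\to0$, where $J(v,\lambda)=(v+B^*\lambda,Bv)$. As $B$ is onto, $J$ is invertible, and $(u_k,\lambda_k)$ converges strongly.

The Hessian of $E(\cdot,0)$ at the limit differs from $J$ by the derivative of $u\mapsto K'(u)^*\bar\lambda$. This map sends bounded sets to relatively compact sets, so its derivative is compact. Thus the Hessian is Fredholm. Since $E$ is analytic, (PS) holds.

Proposition 5 gives finite length. Applying (11) along a sequence with $s(\tau_k)\to0$ gives the stated properties of the limit. □

**Remark.** For affine $K$, the limit is the projection of $a$ onto the solution set, in agreement with [8,18]. A nonlinear example is the state equation $K(y,c)=-\Delta y+y^3-c$, from $H^1_0(D)\times L^2(D)$ to $H^{-1}(D)$ with $d\le3$. Its derivative is onto everywhere and has the required continuity, because $H^1_0\subset L^4$ is compact.

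## 5. A counterexample

We construct a polynomial $K:\mathbb R^3\to\mathbb R$ and a smooth non-increasing $\varepsilon$ for which (T), with $f=\frac12K^2$ and $a=0$, has a bounded solution that does not converge.

Each regularized function has a hairpin-shaped valley of fixed length and of width proportional to $\varepsilon$, with a minimizer on one branch. When $\varepsilon$ is divided by $3$, the old minimizer lies on the other branch of the new valley. The solution must then travel around the bend.

*The function:* Write $u=(x,y,z)$ and define

$$\sigma=\tfrac12\big(144-|u|^2\big),\qquad P_0=100\big(\sigma^2x-(2\sigma-y)^2\big)^2+\sigma^2(y-\sigma)^2,\qquad K=\sigma(1+P_0).$$

The zero set of $K$ is the sphere $\sigma=0$, on which $\nabla K\ne0$. Up to a constant, $f+\frac\varepsilon2|u|^2$ equals

$$f_\varepsilon=\tfrac12(\sigma-\varepsilon)^2+P,\qquad P=\sigma^2\big(P_0+\tfrac12P_0^2\big)\ge0.$$

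Thus (T) reads

$$\dot u=\big(\sigma-\varepsilon(t)\big)u-\nabla P(u). \tag{12}$$

On $U=\{z>0,\ \sigma>0\}$ use the coordinates $(x,\eta,\sigma)$, where $\eta=2-y/\sigma$. Then $P=\sigma^6\phi+\frac12\sigma^{10}\phi^2$, where

$$\phi(x,\eta)=100(x-\eta^2)^2+(1-\eta)^2$$

is Rosenbrock's function. Its only critical point is $(1,1)$, where it vanishes. So for small $\varepsilon$ the only critical point of $f_\varepsilon$ in $U$ is the global minimizer $u_\varepsilon$ given by $x=1$, $y=\sigma=\varepsilon$. Note that $\phi(1,-1)=4$. On $\{\phi\le5\}$ we have $|x|\le11$, and $|x|\le\frac15$ if also $\eta=0$.

*The parameter function:* Fix a smooth non-increasing $\beta$ on $[0,\infty)$, equal to $3$ near $0$ and to $1$ on $[\frac12,\infty)$. Put $\varepsilon_n=3^{-n}$, and for $n\ge n_0$ define

$$\varepsilon(t)=\varepsilon_n\,\beta\big(\varepsilon_n^2(t-t_n)\big)\qquad\text{on }[t_n,t_{n+1}].$$

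Here $t_{n_0}=0$, and the times $t_{n+1}>t_n':=t_n+\varepsilon_n^{-2}$ will be chosen inductively. For any such choice, $\varepsilon$ is smooth, non-increasing and tends to $0$. Moreover $\int^\infty\varepsilon=\infty$ and $|\dot\varepsilon|\le C\varepsilon^3$.

*The dynamics:* Take $n_0$ large and start at $u_{3\varepsilon_{n_0}}$. Write $r=\varepsilon_n$, and suppose that $|u(t_n)-u_{3r}|\le r^3$. All constants below are independent of $n$.

While $|x|\le2$ and $|y|,|\sigma|\le4r$, we have $\nabla P=O(r^5)$. By (12), the difference $b=\sigma-\varepsilon(t)$ satisfies

$$\dot b=-|u|^2b-\dot\varepsilon+O(r^5).$$

Hence $b=O(r^3)$, $\dot x=O(r^3)$ and $\dot y=O(r^4)$. It follows that the solution stays in this region, with $z>0$, throughout $[t_n,t_n']$. On that interval

$$x=1+O(r),\qquad y=3r+O(r^2).$$

Since $\dot\varepsilon=0$ on the second half of the interval, $b(t_n')=O(r^5)$. Therefore, at time $t_n'$,

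$$\eta=-1+O(r),\qquad f_r(u)=\big(4+o(1)\big)r^6\le\tfrac92r^6.$$

As long as $\varepsilon$ remains equal to $r$, the value $f_r(u)$ does not increase. Consequently $|\sigma-r|\le3r^3$ and $\phi\le5$. This gives $|x|\le11$, $y=O(r)$ and $z\ge1$, so the solution stays in a compact subset of $U$. If $\varepsilon$ were kept equal to $r$ forever, LaSalle's principle would give $u(t)\to u_r$, and so $\eta\to1$. Thus $\eta$ vanishes at some time, and at that time $|x|\le\frac15$.

Choose a later time $t_{n+1}$ with $|u(t_{n+1})-u_r|\le\varepsilon_{n+1}^3$. This completes the induction. The resulting solution is bounded, its cluster points lie on $K^{-1}(0)$, and

$$\liminf_{t\to\infty}x(t)\le\tfrac15,\qquad\limsup_{t\to\infty}x(t)\ge1.$$

**Remark.** The example shows that definability cannot be replaced by monotonicity in Theorems 6 and 10, and that the exceptional set in Theorem 9 cannot be omitted. Here $\varepsilon$ has bounded variation, $\dot\varepsilon/\varepsilon^2\to0$, and the path $\varepsilon\mapsto u_\varepsilon$ has finite length. Thus the sufficient conditions of the convex theory [2,8], even taken together, do not give convergence for polynomial energies. We do not decide here whether bounded variation of $\varepsilon$ itself can replace that of all its powers in Theorem 9.
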